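\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\reals{\mathbb{R}}
\def\uball{\mathbb{B}}
\def\C{{\cal C}}
\def\F{{\cal F}}
\def\LL{{\cal L}}
\def\one{\mathbf{1}}
\def\Var{\mathop{\rm Var}\nolimits}
\def\co{\mathop{\rm co}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Interchange inequalities for convex singular control with finite-state Markov data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article bounds the loss from interchanging minimization and expectation when total variation is added to a nonnegative convex integral functional of an $\reals^d$-valued process. For general data, the optimum over adapted processes can exceed the optimum over all processes by a factor of order $d$, even in the Euclidean norm. We show that if the data are driven by an observed time-homogeneous Markov chain with $n$ states, run until absorption, then the Euclidean factor is at most $C\sqrt d\log^3(dn)$. The bound does not depend on the transition probabilities or on the length of the run, so it extends to discounted regime-switching problems in continuous time. For independent and identically distributed data, the factor is at most $C\sqrt d$ for every horizon, and this order is optimal.
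\end{abstract}

\section{Introduction}

This article is concerned with the convex functional
\begin{equation}\label{eq:J}
EJ(x)=E\sum_{t=1}^{\zeta}\big[h_t(x_t)+\|x_t-x_{t-1}\|\big],\qquad x_0=0,
\end{equation}
and with its counterpart in continuous time. Here $\|\cdot\|$ is a norm on $\reals^d$, $\zeta$ is a finite stopping time and $h_t$ is a nonnegative proper convex normal integrand revealed at time $t$. Infinite values are allowed, so state constraints are included. We compare the infimum $V$ of $EJ$ over adapted processes with its infimum $V_0$ over all processes. The former is the value of a singular control problem. The latter, the wait-and-see value of stochastic programming \cite{mad60}, is found by solving a deterministic problem in each scenario.

In the absence of the variation term, $V=V_0$ by the classical interchange rule \cite[Theorem~14.60]{rw98}. Pennanen and Perkki\"o \cite{pp16} extended this rule, under conditions on the integrand, to adapted processes of bounded variation in continuous time, with a view to singular control and transaction costs. In those applications the variation has a price, and the equality fails. What remains is an inequality $V\le\Gamma V_0$, and the question is how $\Gamma$ grows with the dimension.

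For general data, the answer comes from the theory of convex body chasing, which began with \cite{fl93}. The online algorithm of Sellke \cite{sel20} gives $\Gamma=d+1$ in every norm. In the Euclidean norm, \cite{aggt21} and \cite{sel20} also give a factor of order $\sqrt{d\log N}$ for $N$ periods. Christianson \cite{chr26} recently proved that linear growth cannot be avoided in any norm; see Remark~\ref{rem:linear} for the translation to our setting. Sublinear bounds that are uniform in the horizon are known for nested constraints \cite{bkl20,nested}. These results do not say whether linear growth can occur in the Markov models of stochastic control, where the data are not nested and the number of periods is unbounded.

Our first main result, Theorem~\ref{thm:markov}, rules this out unless the model is very large. Suppose that the integrands are conditionally independent given an observed time-homogeneous Markov chain with $n$ states, with laws determined by its transitions, and that $\zeta$ is an absorption time. Then, in the Euclidean norm,
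\[
V\le C\sqrt d\,\log^3(dn)\,V_0
\]
with a universal constant $C$. No assumption is made on mixing, on the expected horizon or on the sizes of the integrands. The same bound holds for the $\ell^1$-norm, which describes proportional transaction costs, and for discounted regime-switching problems in continuous time. Our second main result, Theorem~\ref{thm:iid}, removes the logarithms for independent and identically distributed integrands: in the Euclidean norm, $V\le C\sqrt d\,V_0$ for every fixed horizon. This is optimal up to the constant. In the Markov case, we do not determine the right power of the logarithm.

The proofs start from the conjugate work function and its Steiner point as in \cite{sel20}. The conjugate evolves by a concave monotone operator, so it can be replaced by its expectation whenever the chain regenerates. We show that about $\log_2n$ nested levels of regeneration suffice for any chain. Such hierarchies are familiar from metastability \cite{fw12}. We also borrow the use of anchor points from the stochastic $k$-server problem \cite{deh17}, and the bounding of suprema by Auerbach bases from \cite{ls10}. The sharp bound rests on a random walk that is confined by a uniformly bounded feedback. Its construction combines the linear feedback of \cite{als21} and the iterated truncation of \cite{lv10} with the Gaussian Poincar\'e inequality.

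Section~\ref{sec:det} prepares the deterministic tools. Section~\ref{sec:markov} treats Markov data, first in discrete and then in continuous time. Section~\ref{sec:iid} proves the sharp bound and discusses optimality. The appendix lists the standard inequalities that we use and proves a lemma on Markov chains. The letter $C$ stands for universal constants.

\section{Deterministic costs}\label{sec:det}

Let $\|\cdot\|_*$ be the dual norm and $\uball$ its closed unit ball. We denote by $\LL$ the set of nonnegative convex functions on $\reals^d$ that are $1$-Lipschitz with respect to $\|\cdot\|$, and by $\C$ the set of bounded lower semicontinuous convex functions on $\uball$. The supremum norm on $\uball$ is written $\|\cdot\|_\infty$. The conjugate $f^*(x)=\sup_{z\in\uball}\{z\cdot x-f(z)\}$ of an $f\in\C$ is finite and $1$-Lipschitz.

\subsection{Conjugate dynamics}

Given $\ell\in\LL$ and $f\in\C$, define for $z\in\uball$
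\begin{equation}\label{eq:T}
T_\ell f(z):=(f^*+\ell)^*(z)=\inf\{f(z-a)+\ell^*(a)\mid z-a\in\uball\}.
\end{equation}
The equality holds by \cite[Theorem~16.4]{roc70}. Started from $f=0$, these operators generate the conjugates of the work functions of \cite{sel20}.

\begin{lemma}\label{lem:T}
The operator $T_\ell$ maps $\C$ to itself and has the following properties.
\begin{enumerate}
\item[(a)] It is monotone and nonexpansive for $\|\cdot\|_\infty$, and $\inf f-\ell(0)\le T_\ell f\le f$.
\item[(b)] If $f$ is a random element of $\C$ with an integrable bound, then $ET_\ell f\le T_\ell Ef$.
\item[(c)] If $z$ is interior to $\uball$ and $x\in\partial T_\ell f(z)$, then $\ell(x)\le f(z)-T_\ell f(z)$.
\item[(d)] If $\ell(x)\ge\beta+a\cdot x$ for all $x$, then $T_\ell f(z)\le f(z-\lambda a)-\lambda\beta$ whenever $\lambda\in[0,1]$ and $z,z-\lambda a\in\uball$.
\item[(e)] For any $\ell_1,\dots,\ell_N\in\LL$ and $x_1,\dots,x_N\in\reals^d$, with $x_0=0$,
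\[
T_{\ell_N}\cdots T_{\ell_1}0\ge-2\sum_{t=1}^N\big[\ell_t(x_t)+\|x_t-x_{t-1}\|\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first formula in \eqref{eq:T} shows that $T_\ell f$ is closed and convex, that $T_\ell$ is monotone and commutes with the addition of constants, and that the bounds in (a) hold. Nonexpansiveness follows. The second formula is an infimum of affine functions of $f$, which gives (b). In (c), $x$ is a subgradient of $(f^*+\ell)^*$ at $z$, so
\[
T_\ell f(z)=z\cdot x-f^*(x)-\ell(x)\le f(z)-\ell(x).
\]
In (d), nonnegativity of $\ell$ gives $\ell^*(\lambda a)\le-\lambda\beta$.

For (e), let $f_0=0$ and $f_t=T_{\ell_t}f_{t-1}$. Since $f_t(z)\ge z\cdot x_t-f_{t-1}^*(x_t)-\ell_t(x_t)$,
\[
f_t^*(x_t)\le f_{t-1}^*(x_{t-1})+\|x_t-x_{t-1}\|+\ell_t(x_t).
\]
As $f_0^*(0)=0$, the sum in (e) bounds both $f_N^*(x_N)$ and $\|x_N\|$. It remains to note that $f_N\ge-\|x_N\|-f_N^*(x_N)$.
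\end{proof}

By monotonicity, (b) extends to compositions of the operators.

\subsection{Averaged subgradients}\label{ssec:steiner}

We will select points by averaging the gradient of $f$, as in the functional Steiner point of \cite{sel20}. Let $|\cdot|$ be the Euclidean norm. After a linear change of variables, which affects neither $V$ nor $V_0$, we may assume that
\begin{equation}\label{eq:norm}
\|x\|\le|x|\le\sigma\|x\|\quad\forall x\in\reals^d
\end{equation}
for some $\sigma\ge1$. Then $|z|\le\|z\|_*\le\sigma|z|$. Let $w:=E\|G\|_*$, where $G$ is a standard Gaussian vector. Given a parameter $r\ge2$, set
\[
\kappa:=4(w+\sigma r),\qquad L:=3\kappa r,\qquad\epsilon:=25\kappa d^{3/2}e^{-r^2/4}.
\]
Let $\gamma$ be the density of $G/\kappa$ and let $\varphi$ be the probability density proportional to $\gamma(z)\min\{1,(2-4\|z\|_*)^+\}$. It is Lipschitz and supported in $\frac12\uball$. By Gaussian concentration, the set $O:=\{\|z\|_*>1/4\}$ has $\gamma$-measure at most $e^{-r^2/2}$. Hence $\varphi\le2\gamma$ and, for $a\in\uball$,
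\begin{equation}\label{eq:score}
|a\cdot\nabla\varphi(z)|\le\kappa^2|a\cdot z|\varphi(z)+8\gamma(z)\one_O(z)\quad\text{a.e.}
\end{equation}
Since $\kappa\ge8$, this gives in particular
\begin{equation}\label{eq:crude}
\int\|\nabla\varphi\|\,dz\le2\kappa\sqrt d+8\le3\kappa\sqrt d.
\end{equation}

For a bounded measurable $g$ on $\uball$, extended by zero, define
\[
\tilde g(z):=\int g(z+v)\varphi(v)dv,\qquad\Phi(g):=\int\tilde g\varphi\,dz,\qquad s(g):=\int\nabla\tilde g\,\varphi\,dz.
\]
The function $\tilde g$ is continuously differentiable, $\Phi$ is an average over $\uball$ and $s$ is linear. If $f\in\C$, then $\tilde f$ is convex on $\frac12\uball$.

\begin{lemma}\label{lem:s}
If $g\ge0$, then
\begin{equation}\label{eq:move}
\|s(g)\|\le L\Phi(g)+\epsilon\|g\|_\infty.
\end{equation}
If $g=f-T_\ell f$ with $f\in\C$ and $\ell\in\LL$, then
\begin{equation}\label{eq:hit}
\ell(\nabla\tilde f(z)-\nabla\tilde g(z))\le\tilde g(z)\quad\text{for }\|z\|_*<1/2.
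\end{equation}
\end{lemma}

\begin{proof}
For $a\in\uball$, we have $a\cdot s(g)=-\int\tilde g\,a\cdot\nabla\varphi\,dz$. By \eqref{eq:score},
\[
|a\cdot\nabla\varphi|\le\kappa r\varphi+2\kappa(\kappa|a\cdot z|-r)^+\gamma+8\gamma\one_O.
\]
Under $\gamma$, the variable $\kappa a\cdot z$ is centered Gaussian with variance at most $1$. The last two terms thus integrate to at most $3\kappa e^{-r^2/2}\le\epsilon$, which proves \eqref{eq:move}. The argument of $\ell$ in \eqref{eq:hit} equals $\int\nabla T_\ell f(z+v)\varphi(v)dv$, so \eqref{eq:hit} follows from Jensen's inequality and Lemma~\ref{lem:T}(c).
\end{proof}

\section{Markov data}\label{sec:markov}

Let $(\xi_t)_{t\ge0}$ be a time-homogeneous Markov chain with $n\ge2$ states. One of the states is absorbing, and we assume that the time $\zeta$ at which it is reached is almost surely finite. Given the chain, let the integrands $h_1,\dots,h_\zeta$ be independent, with the law of $h_t$ determined by the pair $(\xi_{t-1},\xi_t)$. The $\sigma$-algebra $\F_t$ is generated by $\xi_0,\dots,\xi_t$ and $h_1,\dots,h_t$. We refer to this as {\em Markov data with $n$ states}. The integrands themselves need not have finitely many values.

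We begin by passing to the Lipschitz envelopes
\[
\ell_t(y):=\min_x\{h_t(x)+\|x-y\|\}.
\]
They belong to $\LL$ and satisfy $\ell_t\le h_t$. Given an adapted sequence of {\em anchors} $y_t$ with $y_0=0$, let $x_t$ be an $\F_t$-measurable minimizer in the definition of $\ell_t(y_t)$; see \cite[Theorem~14.37]{rw98}. By the triangle inequality,
\begin{equation}\label{eq:anchor}
J(x)\le2\sum_{t=1}^\zeta\big[\ell_t(y_t)+\|y_t-y_{t-1}\|\big].
\end{equation}
It is therefore enough to construct good anchors. The random functions $T_{\ell_t}\cdots T_{\ell_1}f$ used below are jointly measurable, since they can be computed from $f^*$ and the $\ell_t$ by infima and suprema over $\mathbb Q^d$.

\subsection{One period}

The following lemma estimates the cost of the anchor $s(f)$ when it is chosen before the integrand is seen. The point is that the error term contains the supremum of an expectation. The expectation of the supremum can be much larger.

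\begin{lemma}\label{lem:one}
Let $f\in\C$, let $\ell$ be a random element of $\LL$ with $E\ell(0)<\infty$, and let $D=f-ET_\ell f$. Then
\begin{equation}\label{eq:slab}
E\ell(\nabla\tilde f(z))\le4\kappa\sqrt d\,\|D\|_\infty\quad\text{for }\|z\|_*<1/2,
\end{equation}
and
\begin{equation}\label{eq:one}
E\ell(s(f))\le L\Phi(D)+\epsilon\|D\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
Let $g=f-T_\ell f$, so that $g\ge0$ and $Eg=D$. By \eqref{eq:hit},
\[
\ell(\nabla\tilde f(z))\le\tilde g(z)+\int g(z+v)\|\nabla\varphi(v)\|dv.
\]
Taking expectations and using \eqref{eq:crude} gives \eqref{eq:slab}. Denote its right side by $m$.

Let $x=s(f)$, choose a measurable $a\in\partial\ell(x)\subseteq\uball$ and set
\[
u(z):=\ell(x)+a\cdot(\nabla\tilde f(z)-x).
\]
Then $\int u\varphi\,dz=\ell(x)$. Combining the subgradient inequality with \eqref{eq:slab} and with \eqref{eq:hit}, we get
\[
Eu(z)^+\le m\quad\text{and}\quad u(z)\le\tilde g(z)+a\cdot\nabla\tilde g(z).
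\]
We split the integral of $u\varphi$ with the cutoff $\psi(z)=\min\{1,(2-\kappa|a\cdot z|/r)^+\}$. By \eqref{eq:score},
\[
|a\cdot\nabla(\psi\varphi)|\le(\kappa/r+2\kappa r)\varphi+8\gamma\one_O.
\]
The right side is deterministic, so integration by parts gives
\begin{equation}\label{eq:bulk}
E\int u\psi\varphi\,dz\le L\Phi(D)+8e^{-r^2/2}\|D\|_\infty.
\end{equation}

The function $1-\psi$ vanishes outside the random set $A=\{\kappa|a\cdot z|>r\}$, whose $\varphi$-measure is always at most $2e^{-r^2/2}$. Let $\Lambda=e^{r^2/4}$ and $B=\{z\mid E|u(z)|\le\Lambda m\}$. Since $\int u\varphi\,dz\ge0$, we have $\int E|u|\varphi\,dz\le2m$, so the complement of $B$ has $\varphi$-measure at most $2/\Lambda$.

The variables $u(z)$ lie in the subspace of $L^1$ spanned by $\ell(x)$ and the coordinates of $a$. Let $(e_j)$ be an Auerbach basis of this subspace. It has at most $d+1$ elements, and for each $z\in B$ we have $|u(z)|\le\Lambda m\sum_j|e_j|$ almost surely. By Fubini's theorem,
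\[
E\int_Au^+\varphi\,dz\le\frac{2m}\Lambda+2(d+1)\Lambda me^{-r^2/2}\le24\kappa d^{3/2}e^{-r^2/4}\|D\|_\infty.
\]
Adding this to \eqref{eq:bulk} proves \eqref{eq:one}.
\end{proof}

\subsection{Excursions}\label{ssec:exc}

In this subsection, we assume that absorption is certain from every state and that $\ell_t(0)$ is integrable given any transition of positive probability.

Let $i$ be a nonabsorbing state and $A$ a set of such states. The {\em passage} $(i,A)$ is the chain started at $i$, together with its integrands, up to time
\[
\tau=\min\{t\ge1\mid\xi_t\notin A\}.
\]
We do not require that $i\in A$. In particular, $(i,\emptyset)$ is a single period. The {\em operator} of the passage is $T=T_{\ell_\tau}\cdots T_{\ell_1}$. By Lemma~\ref{lem:T}(a), $Tf$ has an integrable bound for each $f\in\C$.

A {\em tour from $y\in\reals^d$} is a sequence of anchors $y_1,\dots,y_\tau$ such that $y_t$ is a function of $\xi_0,\dots,\xi_{t-1}$. Its {\em cost} is
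\[
E\left[\sum_{t=1}^\tau\ell_t(y_t)+\sum_{t=1}^{\tau+1}\|y_t-y_{t-1}\|\right],\qquad y_0=y_{\tau+1}=y.
\]

Given $o\in A$, a passage of the form $(i,A\setminus\{o\})$ will be called an {\em excursion}. Given a partition of $A\setminus\{o\}$ into classes, let $A_j$ be the class containing the state $j$, and let $A_j=\emptyset$ if there is none. An excursion is then a succession of passages of the form $(j,A_j)$, which we call its {\em legs}. The proof of the next lemma is in the appendix.

\begin{lemma}\label{lem:pivot}
If $A\ne\emptyset$, there exist an $o\in A$ and a partition of $A\setminus\{o\}$ into classes of size at most $|A|/2$ such that, from any initial state, the expected number of legs in an excursion is at most $2n^3-1$.
\end{lemma}

The following estimate is the core of the argument.

\begin{lemma}\label{lem:tour}
Let $T$ be the operator of a passage $(i,A)$ with $|A|<2^k$, let $f\in\C$ and let $D=f-ETf$. There is a tour from $s(f)$ whose cost is at most
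\[
(4k+1)L\Phi(D)+n^{13k}\epsilon\|D\|_\infty.
\]
\end{lemma}

\begin{proof}
If $k=0$, then $A=\emptyset$ and the claim is \eqref{eq:one}. Assume that the claim holds for $k-1$, and write $\alpha=4(k-1)+1$ and $\beta=n^{13(k-1)}$. We may assume that $A\ne\emptyset$. Choose $o$ and the classes as in Lemma~\ref{lem:pivot}. The induction hypothesis then applies to every leg. Let $M=2n^3$ and $K=M^2n^2$.

We first treat one excursion. Let $T'$ be its operator, $f_0\in\C$ and $D'=f_0-ET'f_0$. We claim that there is a tour from $s(f_0)$ with cost at most
\begin{equation}\label{eq:exc}
(\alpha+2)L\Phi(D')+(\beta+2)K\epsilon\|D'\|_\infty.
\end{equation}
Let $\nu$ be the number of legs and $j_0,\dots,j_\nu$ their successive endpoints. Let $Q_{jj'}$ be the expectation of the operator of $(j,A_j)$, given that this passage ends at $j'$. It is monotone and nonexpansive, and it does not increase any function. Define
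\[
f_l:=Q_{j_{l-1}j_l}f_{l-1},\qquad l=1,\dots,\nu.
\]
Given their endpoints, the legs are independent. Applying Lemma~\ref{lem:T}(b) and monotonicity leg by leg, we get $E[T'f_0\mid\nu,j_0,\dots,j_\nu]\le f_\nu$. Thus
\begin{equation}\label{eq:sum}
E\sum_{l=1}^\nu(f_{l-1}-f_l)=f_0-Ef_\nu\le D'.
\end{equation}

We also need to sum the supremum norms. Let $\delta_{jj'}=\|f_0-Q_{jj'}f_0\|_\infty$. Since the $f_l$ decrease and the operators are nonexpansive,
\[
\|f_{l-1}-f_l\|_\infty\le\|f_0-f_l\|_\infty\le\sum_{m=1}^l\delta_{j_{m-1}j_m}.
\]
Let $p_{jj'}$ be the probability that some leg runs from $j$ to $j'$. On this event $f_\nu\le Q_{jj'}f_0$, so \eqref{eq:sum} gives $p_{jj'}\delta_{jj'}\le\|D'\|_\infty$. By Lemma~\ref{lem:pivot} and the strong Markov property, the conditional expectation of $\nu-m+1$ at the end of the $m$th leg is at most $M$. For the same reason, the expected number of legs from $j$ to $j'$ is at most $Mp_{jj'}$. Therefore
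\begin{equation}\label{eq:sup}
\begin{split}
E\sum_{l=1}^\nu\|f_{l-1}-f_l\|_\infty&\le E\sum_{m=1}^\nu(\nu-m+1)\delta_{j_{m-1}j_m}\\
&\le M^2\sum_{j,j'}p_{jj'}\delta_{jj'}\le K\|D'\|_\infty.
\end{split}
\end{equation}

During the $l$th leg, use the tour from $s(f_{l-1})$ given by the induction hypothesis, and then move to $s(f_l)$. The function that plays the role of $D$ for this leg is the conditional expectation of $f_{l-1}-f_l$ at its start. By \eqref{eq:sum} and \eqref{eq:sup}, the tours cost at most $\alpha L\Phi(D')+\beta K\epsilon\|D'\|_\infty$ in total. By \eqref{eq:move}, the moves have expected total length at most $L\Phi(D')+K\epsilon\|D'\|_\infty$. The same bound applies to the final return from $s(f_\nu)$ to $s(f_0)$. This proves \eqref{eq:exc}.

We now turn to the whole passage. It begins with an excursion from $i$. Let $p$ be the probability that this excursion ends at $o$. Let $f'$ and $f''$ be the conditional expectations of its operator applied to $f$, given that it ends at $o$ and outside $A$, respectively. Let $q<1$ be the probability that an excursion from $o$ returns to $o$, and let $Q'$ and $Q''$ be the conditional expectations of its operator, given return and given exit from $A$. Terms with zero probability are to be omitted below.

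On the event that the first excursion ends at $o$, it is followed by a geometric number of independent returning excursions and then by one that leaves $A$. Let $\hat f$ be the result of applying to $f$ the operators of all these excursions except the last one, and let $F$ be the conditional expectation of $\hat f$ on this event. Suppose that at least one returning excursion follows the first excursion. The function reached just before the last returning excursion then has the same law as $\hat f$, because the geometric distribution is memoryless. It is also independent of that excursion. Lemma~\ref{lem:T}(b) thus gives the first of the inequalities
\begin{equation}\label{eq:F}
F\le(1-q)f'+qQ'F,\qquad ETf\le(1-p)f''+pQ''F.
\end{equation}
The second follows in the same way from the independence of $\hat f$ and the exiting excursion.

For the first excursion, we use the tour in \eqref{eq:exc} with $f_0=f$. If it ends at $o$, we move to $s(F)$, use the tour with $f_0=F$ for each later excursion, and finally return to $s(f)$. The functions $D'$ for the two kinds of tours are
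\[
D_1=f-pf'-(1-p)f''\quad\text{and}\quad D_2=F-qQ'F-(1-q)Q''F,
\]
and the second kind is used $p/(1-q)$ times on average. By \eqref{eq:F}, we have $D_2\le(1-q)(f'-Q''F)$ and hence
\[
D_1+\frac p{1-q}D_2\le f-(1-p)f''-pQ''F\le D.
\]
Both terms on the left are nonnegative. Since $f''\le f$ and $Q''F\le F\le f$, the last inequality also gives $0\le p(f-F)\le D$. By \eqref{eq:move}, the two moves between $s(f)$ and $s(F)$ thus have expected length at most $2L\Phi(D)+2\epsilon\|D\|_\infty$. Altogether, the cost is at most
\[
(\alpha+4)L\Phi(D)+\big(2K(\beta+2)+2\big)\epsilon\|D\|_\infty.
\]
As $2K(\beta+2)+2\le8K\beta=32n^8\beta\le n^{13}\beta$, the induction is complete.
\end{proof}

\subsection{Interchange inequality}

The coefficient of $\Phi(D)$ in Lemma~\ref{lem:tour} grows only linearly in $k$. The large coefficient of the error term can be offset by the choice of $r$.

\begin{theorem}\label{thm:markov}
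Let the norm satisfy \eqref{eq:norm}, let $w=E\|G\|_*$ and let
\[
\Gamma(n):=C\lambda(w+\sigma\lambda)\log n,\quad\text{where }\lambda=\log n+\sqrt{\log d}
\]
and $C$ is a sufficiently large universal constant. For Markov data with $n$ states,
\[
V\le\Gamma(n)V_0.
\]
More precisely, there are anchors $y_t$, depending only on $\xi_0,\dots,\xi_{t-1}$, such that
\begin{equation}\label{eq:main}
E\sum_{t=1}^\zeta\big[\ell_t(y_t)+\|y_t-y_{t-1}\|\big]\le\tfrac12\Gamma(n)V_0.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:anchor}, it is enough to prove \eqref{eq:main}. Conditioning on $\xi_0$, we may assume that it is a fixed nonabsorbing state. We may also assume that $V_0<\infty$ and that every state can be reached. Since $\ell_t(0)\le h_t(x_t)+\|x_t\|\le J(x)$ for all $x$ and $t\le\zeta$, the assumptions of Section~\ref{ssec:exc} hold.

Apply Lemma~\ref{lem:tour} with $f=0$, with $A$ the set of all nonabsorbing states and with $k=\lceil\log_2n\rceil$. We have $s(0)=0$, and Lemma~\ref{lem:T}(e) gives $\Phi(D)\le\|D\|_\infty\le2V_0$. Choose
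\[
r^2=4\log(5d^{3/2}n^{13k}).
\]
Then $2\le r\le C\lambda$ and $n^{13k}\epsilon\le L$. The tour thus costs at most $2(4k+2)LV_0$, where $L=12r(w+\sigma r)$.
\end{proof}

\begin{corollary}\label{cor:lp}
For the $\ell^p$-norm, $1\le p\le\infty$, and Markov data with $n$ states,
\[
V\le Cd^{\max\{1/2,\,1-1/p\}}\log^3(dn)\,V_0.
\]
In the Euclidean case, the factor is at most $C(\sqrt d+\log n)(\log n+\sqrt{\log d})\log n$.
\end{corollary}

\begin{proof}
For $p\ge2$, \eqref{eq:norm} holds with $\sigma=d^{1/2-1/p}$, and $w\le\sigma\sqrt d$. For $p\le2$, rescale the variable so that the norm becomes $d^{1/2-1/p}\|\cdot\|_p$. Then $\sigma\le\sqrt d$ and $w\le\sqrt d\,E\max_j|G_j|\le C\sqrt{d\log(2d)}$.
\end{proof}

\subsection{Continuous time}

Let now $\xi$ be a time-homogeneous Markov chain in continuous time with $n$ states. For each state $i$, let $h(i,\cdot)$ be a nonnegative closed proper convex function. Given $\rho>0$, consider
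\[
J(x)=\int_0^\infty e^{-\rho t}h(\xi_t,x_t)dt+\int_{[0,\infty)}e^{-\rho t}d\|Dx\|_t.
\]
Here $x$ is left-continuous and locally of bounded variation with $x_0=0$, and $\|Dx\|$ is its variation measure. Let $V_0$ be the infimum of $EJ$ over all such processes that are measurable functions of the path of $\xi$, and let $V$ be the infimum over the adapted ones.

\begin{corollary}\label{cor:ct}
For all transition rates and all $\rho>0$, we have $V\le e\Gamma(n+1)V_0$. If $\xi$ is stationary, then the undiscounted problem on any interval $[0,T]$ satisfies $V\le24\Gamma(n+1)V_0$.
\end{corollary}

\begin{proof}
Kill $\xi$ at an independent exponential time of rate $\rho$. Then $EJ(x)$ is the expected undiscounted cost up to the killing. Let $\eta_0,\eta_1,\dots$ be the jump chain of the killed process and $\theta_k$ the time spent in $\eta_{k-1}$. The integrands $h_k=\theta_kh(\eta_{k-1},\cdot)$ are Markov data with $n+1$ states. Given any $x$, pick in each holding interval a time at which the running cost does not exceed its average over the interval. The corresponding points show that the wait-and-see value of the discrete problem is at most $V_0$.

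Let $y_k$ be the anchors in \eqref{eq:main} and let $\bar\theta_k=E[\theta_k\mid\eta_{k-1}]$. On the $k$th holding interval, taken to be open on the left, let $x$ equal a minimizer of
\[
\bar\theta_kh(\eta_{k-1},\cdot)+\|\cdot-y_k\|,
\]
and denote the minimum by $m_k$. This rule uses only the states visited so far, so it defines an adapted process. As in \eqref{eq:anchor}, $EJ(x)\le2E\sum_k[m_k+\|y_k-y_{k-1}\|]$, where the sum runs up to the killing. Given the jump chain, $\theta_k\ge\bar\theta_k$ with probability $1/e$, and on this event $\ell_k(y_k)\ge m_k$. The first claim now follows from \eqref{eq:main}.

For the second, let $\rho=1/T$. The adapted value on $[0,T]$ is at most $e$ times the discounted one. In the other direction, repeat any process for $[0,T]$ on the intervals $(kT,(k+1)T]$, applying it to the shifted paths of $\xi$ and returning to the origin each time. By stationarity, the discounted wait-and-see value is at most $2/(1-e^{-1})$ times the one on $[0,T]$. Finally, $2e^2/(1-e^{-1})<24$.
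\end{proof}

When each $h(i,\cdot)$ is the indicator of a closed convex set $S_i$, Corollary~\ref{cor:ct} is a selection theorem. If some process satisfies $x_t\in S_{\xi_t}$ for almost all $t$, then so does an adapted one whose expected discounted variation is larger by a factor of at most $e\Gamma(n+1)$.

\section{Independent and identically distributed data}\label{sec:iid}

In this section, the norm is Euclidean, $\zeta=N$ is deterministic and $h_1,\dots,h_N$ are independent with a common law. The factor $\sqrt{\log d}$ in Theorem~\ref{thm:markov} comes from the Gaussian tails in Lemma~\ref{lem:one}. We remove it by averaging along a random walk that is fitted to the law of the data.

\subsection{Bounded feedback}

A linear feedback keeps a Gaussian random walk at distance of order $\sqrt d$ from the origin, whatever the directions of its steps. The next lemma achieves this with a feedback that is uniformly small.

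\begin{lemma}\label{lem:walk}
For each $\tau\in(0,1]$, there is a constant $C_\tau$ with the following property. Let $a_1,a_2,\ldots\in\reals^d$ with $|a_t|\le1$, and let $G_1,G_2,\dots$ be independent standard normal variables. There are measurable functions $v_t$ of $(a_1,\dots,a_t,G_1,\dots,G_{t-1})$ such that $|v_t|\le\tau$ and the process $Z_t=\sum_{k\le t}(G_k-v_k)a_k$ satisfies
\[
E|Z_t|\le C_\tau\sqrt d\quad\text{and}\quad P(|Z_t|>C_\tau\sqrt d)\le\frac1{2\sqrt d}\qquad\forall t.
\]
\end{lemma}

\begin{proof}
Given $K\in(0,1]$ and a real sequence $e$, consider the linear system
\begin{equation}\label{eq:filter}
Y_0=0,\qquad b_t=Ka_t\cdot Y_{t-1},\qquad Y_t=Y_{t-1}+(e_t-b_t)a_t.
\end{equation}
We have $K(|Y_t|^2-|Y_{t-1}|^2)\le2b_t(e_t-b_t)+(e_t-b_t)^2=e_t^2-b_t^2$, so
\[
K|Y_t|^2+\sum_{k\le t}b_k^2\le\sum_{k\le t}e_k^2.
\]
Thus, over any finite horizon, the linear maps $e\mapsto b$, $e\mapsto Y_t$ and $e\mapsto b_t$ have Euclidean operator norms at most $1$, $K^{-1/2}$ and $K^{1/2}$, respectively.

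For $i\ge1$, let $\tau_i=2^{-i-1}\tau$ and $K_i=4^{-i}\tau_i^2$. Let $c_i$ be an odd $C^1$-function with $0\le c_i'\le1$, $|c_i|\le2\tau_i$ and $c_i(b)=b$ for $|b|\le\tau_i$. Set $e^0=G$. Given $e^{i-1}$, let $(Y^i,b^i)$ solve \eqref{eq:filter} with $K=K_i$ and $e=e^{i-1}$, and let
\[
e^i_t:=b^i_t-c_i(b^i_t).
\]
In words, the part of a feedback that is too large becomes the input of the next system. By induction, $b^i_t=e^i_t=0$ for $t\le i$. The sum $v_t:=\sum_ic_i(b^i_t)$ is therefore finite, with $|v_t|\le\tau$, and telescoping gives $Z_t=\sum_iY^i_t$.

Also by induction, $b^i$ and $e^i$ are odd $1$-Lipschitz functions of $G$. Hence $b^i_t$ has mean zero and Lipschitz constant $K_i^{1/2}$, and Gaussian concentration gives
\[
P(|b^i_t|>\tau_i)\le\eta_i:=2\exp(-4^i/2).
\]
For a fixed vector $\theta$, the gradient of $\theta\cdot e^i$ is the transposed Jacobian of $b^i$ applied to the vector with entries $\theta_t(1-c_i'(b^i_t))$. The Poincar\'e inequality thus gives
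\[
E(\theta\cdot e^i)^2\le\sum_t\theta_t^2P(|b^i_t|>\tau_i)\le\eta_i|\theta|^2.
\]
The bound $E(\theta\cdot e^i)^2\le\eta_i|\theta|^2$ holds for $i=0$ as well, since $\eta_0>1$. We apply it to each coordinate of $Y^i_t$, and we apply the Poincar\'e inequality once more to $|Y^i_t|$. The results are
\[
E|Y^i_t|^2\le\eta_{i-1}d/K_i\quad\text{and}\quad\Var|Y^i_t|\le1/K_i.
\]

Let $R=C_\tau\sqrt d$. If $C_\tau$ is large enough, then $E|Y^i_t|\le2^{-i-1}R$ for all $i$, so $E|Z_t|\le R$. Chebyshev's inequality gives two bounds on $P(|Y^i_t|>2^{-i}R)$, and taking their geometric mean,
\[
P(|Y^i_t|>2^{-i}R)\le\frac{4^i}{K_iR^2}\min\{\eta_{i-1}d,4\}\le\frac{2\cdot4^i\sqrt{\eta_{i-1}}}{K_iC_\tau^2\sqrt d}.
\]
The right side is summable in $i$, and the sum is at most $1/(2\sqrt d)$ when $C_\tau$ is large enough.
\end{proof}

\subsection{Interchange inequality}

For identically distributed data, a single deterministic anchor suffices.

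\begin{theorem}\label{thm:iid}
Let the norm be Euclidean and let $h_1,\dots,h_N$ be independent and identically distributed. Then
\[
V\le2\min_{y\in\reals^d}\{|y|+NE\ell_1(y)\}\le C\sqrt d\,V_0
\]
with a universal constant $C$.
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:anchor}. We may assume that $V_0<\infty$. Write $\ell=\ell_1$, let $U$ be the minimum and let $\bar y$ attain it. There is nothing to prove unless $U>16V_0$.

The subdifferential of $E\ell$ consists of the expectations of measurable selections of $\partial\ell$; see \cite{rw82}. There is thus a random vector $a\in\partial\ell(\bar y)$ with $p:=-NEa\in\partial|\cdot|(\bar y)$. Define
\[
u(y):=\ell(\bar y)+a\cdot(y-\bar y)\le\ell(y)\quad\text{and}\quad m(y):=Eu(y)^+.
\]
We have $Eu(y)=(U-p\cdot y)/N$. If $|y|\le8V_0$, then $Eu(y)\ge U/(2N)\ge E\ell(\bar y)/2$, and it follows that
\begin{equation}\label{eq:two}
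m(y)\ge\frac U{2N}\quad\text{and}\quad E|a\cdot(y-\bar y)|\le E|u(y)|+E\ell(\bar y)\le4m(y).
\end{equation}

We next construct an almost stationary conjugate. Let $f_0=0$, $f_t=ET_\ell f_{t-1}$ and $F=\frac1N\sum_{t<N}f_t$. By Lemma~\ref{lem:T}, $-2V_0\le f_N\le F\le0$ and
\[
0\le F-ET_\ell F\le\frac{f_0-f_N}N\le\delta:=\frac{2V_0}N.
\]
We use the smoothing of Section~\ref{ssec:steiner} with $r=2$, so that $\kappa\le12\sqrt d$. Let
\[
S:=\co\{\nabla\tilde F(z)\mid|z|\le1/4\}.
\]
Since $\tilde F$ is convex on $\frac12\uball$ with values in $[-2V_0,0]$, every $y\in S$ satisfies $|y|\le8V_0$ and hence \eqref{eq:two}. By \eqref{eq:slab} and convexity, we also have
\begin{equation}\label{eq:m}
m(y)\le E\ell(y)\le48d\delta\quad\forall y\in S.
\end{equation}

Let $c$ be the probability that a standard normal variable exceeds $2$. Let $\tau=c/8$ and $R=4(C_\tau\sqrt d+1)$, where $C_\tau$ is from Lemma~\ref{lem:walk}. The function
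\[
H(z):=\max_{|z'|\le1/4}\{R\tilde F(z')+\nabla\tilde F(z')\cdot(z-Rz')\}-\bar y\cdot z
\]
is convex and Lipschitz on $\reals^d$, its subgradients lie in $S-\bar y$, and it equals $R\tilde F(z/R)-\bar y\cdot z$ for $|z|\le R/4$. Write
\[
\Delta_aH(z):=H(z+a)+H(z-a)-2H(z)\ge0.
\]
Let $|z|\le C_\tau\sqrt d$ and $y=\nabla\tilde F(z/R)$, so that $\nabla H(z)=y-\bar y$. With $g=F-T_\ell F$, Lemma~\ref{lem:T}(d) for $\lambda=1/R$ gives
\[
R\tilde g(z/R)\ge H(z)-H(z-a)+\ell(\bar y)\ge u(y)-\Delta_aH(z).
\]
As $\tilde g$ and $\Delta_aH$ are nonnegative, we conclude that
\begin{equation}\label{eq:curv}
E\Delta_aH(z)\ge m(y)-R\delta.
\end{equation}

Now let $a_1,a_2,\dots$ be independent copies of $a$, independent of the normal variables, and let $Z$ be the process of Lemma~\ref{lem:walk}. Condition on the past up to time $t-1$, let $z=Z_{t-1}$ and choose $y\in S$ with $y-\bar y\in\partial H(z)$. The function
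\[
B(\theta)=H(z+\theta a_t)-H(z)-\theta a_t\cdot(y-\bar y)
\]
is convex and nonnegative, with $B(0)=0$ and $B(1)+B(-1)=\Delta_{a_t}H(z)$. Given $a_t$ as well, each of the events $G_t-v_t\ge1$ and $G_t-v_t\le-1$ has probability at least $c$. By \eqref{eq:two}, the expectation of $H(Z_t)-H(Z_{t-1})$ given the past is thus at least
\[
cE\Delta_aH(z)-\tau E|a\cdot(y-\bar y)|\ge cE\Delta_aH(z)-\frac c2m(y).
\]
If $|z|\le C_\tau\sqrt d$, then \eqref{eq:two} and \eqref{eq:curv} show that this is at least $c\mu$, where
\[
\mu:=\frac U{4N}-R\delta.
\]
For all other $z$, it is at least $-24cd\delta$ by \eqref{eq:m}. If $\mu\ge0$, Lemma~\ref{lem:walk} therefore gives
\[
EH(Z_t)-EH(Z_{t-1})\ge c\big(\mu/2-12\sqrt d\,\delta\big)\quad\forall t.
\]
On the other hand, $EH(Z_t)$ is bounded in $t$, because $H$ is Lipschitz and $E|Z_t|$ is bounded. Hence $\mu\le24\sqrt d\,\delta$, which means that $U\le8(R+24\sqrt d)V_0$.
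\end{proof}

The order $\sqrt d$ cannot be improved. The following is a version of the cube example of \cite{fl93} with identically distributed data.

\begin{example}\label{ex:lower}
Let $d\ge3$ and $N=\lfloor(d-1)/2\rfloor$. Let $h_t$ be the indicator of the hyperplane $\{x\mid G_t\cdot x=\varepsilon_t\}$, where the $G_t$ are standard Gaussian vectors and the $\varepsilon_t$ are random signs, all independent. A feasible adapted process satisfies
\[
E|x_t-x_{t-1}|\ge E\frac{|\varepsilon_t-G_t\cdot x_{t-1}|}{|G_t|}\ge E\frac1{|G_t|}\ge\frac1{\sqrt d},
\]
so $V\ge N/\sqrt d$. With foresight, one can move at once to the nearest common point of the hyperplanes. Its expected squared norm is the expected trace of the inverse Gram matrix of the $G_t$. By the formula for the mean of an inverse Wishart matrix, this equals $N/(d-N-1)\le1$. Thus $V_0\le1$ and $V\ge\frac14\sqrt d\,V_0$. Taking time as the state, these are also Markov data with $N+1$ states. The Euclidean bound in Corollary~\ref{cor:lp} is therefore optimal up to its logarithmic factors.
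\end{example}

\begin{remark}\label{rem:linear}
Some dependence on the number of states is necessary. Suppose that, for a given norm, $V\le\Gamma V_0$ for all Markov data with finitely many states. Take a finite family of finite sequences of nonempty closed convex sets, closed under passing to initial segments. Every probability on the family defines Markov data whose nonabsorbing states are the initial segments. Nonanticipative selection rules form a convex set, on which the cost of each sequence is convex. By the minimax theorem, a single rule costs at most $\Gamma$ times the pathwise optimum on every sequence of the family. The position of such a rule after a given sequence lies in a compact set that depends only on the sequence, so Tychonoff's theorem yields one rule for all sequences. The linear lower bound of \cite{chr26} then gives $\Gamma\ge cd$ for a universal $c>0$. By Corollary~\ref{cor:lp}, Euclidean examples with a factor of order $d$ need at least $\exp(c'd^{1/4})$ states for some $c'>0$.
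\end{remark}

\section{Appendix}

\subsection{Standard inequalities}

Let $G$ be a standard Gaussian vector in $\reals^m$ and let $F:\reals^m\to\reals$ be Lipschitz with constant $K$. The concentration and Poincar\'e inequalities state that
\[
P(F(G)>EF(G)+t)\le e^{-t^2/(2K^2)}\quad\text{and}\quad\Var F(G)\le E|\nabla F(G)|^2
\]
for $t\ge0$; see e.g.\ \cite{led01}. For a standard normal variable $G$ and $r\ge2$, both $P(|G|>r)$ and $E(|G|-r)^+$ are at most $e^{-r^2/2}$.

By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one; see \cite[Proposition~1.c.3]{lt77}.

\subsection{Proof of Lemma~\ref{lem:pivot}}

For $o\in A$ and $i,j\in A\setminus\{o\}$, let $\pi_o(i,j)$ be the probability that the chain started at $i$ reaches $j$ before leaving $A\setminus\{o\}$. Join $i$ and $j$ by an edge if both $\pi_o(i,j)$ and $\pi_o(j,i)$ exceed $1-1/(2n)$. The classes will be the connected components of this graph. By the strong Markov property, $\pi_o(i,j)>1/2$ whenever $i$ and $j$ are in the same class.

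Suppose that every $o\in A$ has a class $B_o$ of size greater than $|A|/2$. There are then more than $|A|^2/2$ ordered pairs $(o,o')$ with $o'\in B_o$, so there exist $o\ne o'$ with $o'\in B_o$ and $o\in B_{o'}$. The sets $B_o$ and $B_{o'}$ have a common element $i$. Started from $i$, the chain reaches $o'$ before $o$ with probability greater than $1/2$, and it also reaches $o$ before $o'$ with probability greater than $1/2$. This is impossible, so for some $o$ all classes have size at most $|A|/2$.

Fix such an $o$, and let $i$ and $j$ be in different classes. After a transition from $i$ to $j$, another one can occur in the same excursion only if the chain gets back to $i$ and then to $j$. This has probability at most $\pi_o(j,i)\pi_o(i,j)\le1-1/(2n)$. The expected number of transitions from $i$ to $j$ is therefore at most $2n$. Every leg after the first two is preceded by a transition between classes. The expected number of legs is thus at most $2+2n(n-2)^2\le2n^3-1$.\qed

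\end{document}
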